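# The Exact Optimality Gap of Whittle's Policy for Partially Observable Birth–Death Restless Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ restless arms, each a symmetric birth–death walk on $M$ states that is observed only when activated. At most $B$ arms can be activated at a time. For every fixed $N$ and $B$, and for discount factors close to one, we determine the optimality gap of Whittle's index policy as $M\to\infty$, including its constant. For identical arms with step variance $v$, the gap per period is $(2\ln 2-1+o(1))Nv\ln M/M$. An explicit threshold type policy removes this term. The proof gives three-term expansions for the optimal policy and for Whittle's policy, which agree in the first two terms and differ in the third. It rests on a sharp formula for the Whittle index and does not assume indexability. We also show that these arms need not be indexable, even with TP2 transitions and linear rewards.

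## I. Introduction

In a restless multi-armed bandit (RMAB), a planner shares a limited number of activations among arms whose states keep evolving. Whittle [2] replaced the budget by a constant subsidy for passivity and ranked the arms by the subsidy at which passivity becomes optimal. This approximation is usually justified by letting the number of arms grow. With few arms, the price of an activation fluctuates, and the cost of treating it as constant is poorly understood.

We study this cost for collapsing bandits, in which activation reveals the state. Krishna, Meshram and Kaza [1] use this model for wildlife monitoring, where a few sensors cover locations with many possible activity levels. They give sufficient conditions for single-arm threshold policies, treat birth–death dynamics explicitly, and leave indexability open. Their birth–death condition for $M\ge4$ forces the discount factor to be at most $1/M$ when rewards are not constant. It therefore does not cover a planner who values information over long periods.

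For such a planner we analyze the coupled problem, with the budget enforced at every step. We locate the activation threshold, compute what Whittle's policy loses, and show how to correct it.

### A. Related Work

**Performance of index policies:** Weber and Weiss [3] proved asymptotic optimality as $N\to\infty$ under a global attractor condition. Guha, Munagala and Shi [4] obtained constant-factor guarantees for a modified index with two-state arms. For identical, positively correlated two-state arms and one activation, Whittle's policy is exactly optimal [5], [6]. We show that this exact optimality fails for large $M$.

**Collapsing bandits:** The two-state model is treated in [5], [7]. For more states, Liu [8] proved indexability for discount factors at most $1/2$. Sufficient conditions for three states appear in [9], and [10] approximates the index assuming indexability. These results do not evaluate the gap to the optimal constrained policy.

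**Diffusing arms:** The closest work on the coupled problem is by Slivkins and Upfal [11]. For one activation, they determine the optimal loss of state-revealing Brownian and random-walk arms up to logarithmic factors. Autoregressive arms are studied in [12]. From this line of work we borrow age-dependent exploration bonuses and the device of spreading an activation's cost over the interval between activations. Our index formula is similar in form to the Chang–Lai expansion of the Gittins index for rested arms [13].

### B. Our Contributions

1. **Exact gap of Whittle's policy:** We find its leading term for every fixed number of arms, every budget, and heterogeneous volatilities (Theorem 4).
2. **A better threshold policy:** We prove a lower bound for all policies that is accurate to $o(\ln M/M)$, and give an explicit policy that attains it (Theorems 2 and 3).
3. **The single-arm threshold:** We give a sharp formula for the Whittle index (Theorem 1). We also show that indexability can fail in the birth–death family of [1] (Proposition 1).

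Sections II and III set up the model and its relaxation. Sections IV and V treat the single-armed and coupled problems. The longer proofs are in the appendices.

## II. Mathematical Model

Fix $N\ge2$, $1\le B<N$ and $p_1,\dots,p_N\in(0,1/2)$. The state $X_n(t)$ of arm $n$ lies in $\{0,\dots,\bar M\}$, where $\bar M=M-1$. Under either action it moves to each existing neighbor with probability $p_n$ and otherwise stays. Write $P_n$ for the transition matrix and $v_n=2p_n$. The arms are independent, and rewards satisfy $r_n(i,1)-r_n(i,0)=i$. We omit $n$ when one arm is under discussion.

### A. Belief Update

At time $0$ the states are independent, uniform and revealed. Afterwards an arm is observed only when activated. If it was last seen in state $i$, exactly $\tau\ge1$ steps ago, its belief is $P^\tau(i,\cdot)$ and its *age* is $\tau$. Its expected excess over a level $\lambda$ is
$$e_{i,\tau}(\lambda)=\sum_jP^\tau(i,j)(j-\lambda)^+ .$$

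### B. Problem Formulation

A policy $\phi$ chooses actions $a_n(t)\in\{0,1\}$ from past observations, possibly at random. We may assume that exactly $B$ arms are activated, since extra activations earn nonnegative reward and their observations can be ignored.

Let $\rho_t$ be the sum of the $B$ largest states minus the sum of the activated states. Maximizing discounted reward is equivalent to minimizing the loss
$$R(\phi)=(1-\beta)\sum_{t\ge1}\beta^{t-1}\mathbb E\rho_t,\qquad R^*=\inf_\phi R(\phi).$$
Thus $R(\phi)-R^*$ is the optimality gap per period.

**Assumption 1.** Except in Lemma 1 and Proposition 1, $1-M^{-4}\le\beta<1$.

Limits are taken as $M\to\infty$, uniformly in $\beta$. Positive constants $c,C$ depend only on the fixed parameters. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $c\le f/g\le C$. Put
$$L=\ln M,\qquad \xi=\ln L,\qquad x_0=\exp(L^{1/3}),\qquad b(\tau)=\sqrt{\tau\ln(e\tau)} .$$

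## III. Decoupling of the Restless Multi-Armed Bandit

Whittle's relaxation gives one problem per arm, with subsidy $\lambda$. After subtracting policy-independent terms, passivity earns zero and activation earns $d(j)=j-\lambda$. With beliefs written as row vectors, the Bellman equation is
$$V(\omega)=\max\{\omega Q,\ \beta V(\omega P)\},\qquad Q(j)=d(j)+\beta V(P(j,\cdot)).$$
The activation advantage and the Whittle index are
$$\Delta_\lambda(\omega)=\omega Q-\beta V(\omega P),\qquad W(\omega)=\inf\{\lambda:\Delta_\lambda(\omega)\le0\}.$$
This is the usual formula [7], [8], and it is meaningful without indexability. An *index policy* activates the $B$ arms of largest index. Whittle's policy $\phi^{\rm W}$ uses $W$.

## IV. Restless Single-Armed Bandit

### A. Activation Advantage and Indexability

For $1\le k\le\infty$ let $G_k=\sum_{t<k}(\beta P)^t$, and put $\psi=d^+-(Q-\beta PQ)$. Let $\sigma(y)\le\infty$ be the first age at which activation is optimal after observing $y$.

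**Lemma 1.** For every $\beta\in(0,1)$:

(a) $\Delta_\lambda(\omega)=\min_k\omega G_k(d^+-\psi)\ge\omega d$.

(b) $G_k\psi(y)\le\lambda-y+G_kd^+(y)$, with equality for $k=\sigma(y)$.

(c) If $\lambda\le\bar M-1$, then $0\le\psi\le d^-$.

*Proof.* Optimizing the first activation time gives $V(\omega)=\max_{0\le k\le\infty}\omega(\beta P)^kQ$. Hence
$$G_k(d^+-\psi)=Q-(\beta P)^kQ\ge d,$$
with equality at $y$ for $k=\sigma(y)$. This proves (a), (b) and $\psi\le d^-$.

By (a), $V(\omega)-\omega Q\le(\omega d)^-$, so $Q-\beta PQ\le d+(Pd)^-$. We have $Pd\ge d$ below the top state. At the top state $Pd\ge0$ if $\lambda\le\bar M-1$. Thus $Q-\beta PQ\le d^+$. ∎

**Proposition 1.** Fix $p\in(0,1/2)$. For every $\beta$ sufficiently close to one and all $M\ge M_0(p,\beta)$, there are a belief $\omega$ and a subsidy $\lambda>1$ with $\Delta_1(\omega)<0<\Delta_\lambda(\omega)$. So the arm is not indexable on the belief simplex.

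*Proof.* See Appendix F. ∎

For $p\le1/3$ the matrix $P$ is TP2. With $r(i,0)=0$, the example then satisfies Assumptions 1–4 of [1].

### B. Location of the Threshold

For $\theta>0$ define the bonus
$$x_\theta(\tau)=\left(v\tau\,\ln^+\frac{\tau^2}{16\pi\theta^2\ln^3(e\tau)}\right)^{1/2}.$$
Consider two conditions on an index $I$ of an arm with last observation $i$ and age $\tau$.

**(I1)** We have $|I-i|\le Cb(\tau)$ and $I\le\bar M$. If $I<\bar M-M^{1/5}$, then also
$$I\ge i+cb(\tau)-C\quad\text{and}\quad e_{i,\tau}(I)\le Cb(\tau)/\tau .$$

**(I2)** Put $u=\xi\sqrt\tau+M^{1/4}$. Uniformly over $\tau\ge x_0$ and $i\ge u$,
$$\min\{I,\bar M-u\}=\min\{i+x_\theta(\tau),\bar M-u\}+o\big(\sqrt{\tau/\ln\tau}\big).$$

**Theorem 1.** The Whittle index satisfies (I1), and (I2) with $\theta=1$.

*Proof.* See Appendix B. ∎

## V. Optimality Gap of Threshold Type Policies

### A. Admissible Policies

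For heterogeneous arms, the best $\theta$ depends on the arm that would be displaced. Consider the latest earlier time at which all activated arms had age at most $2N$. The *reference arm* is the one seen in the lowest state at that time.

Fix positive numbers $\boldsymbol\theta=(\theta_{nk})_{n\ne k}$. An index policy is *$\boldsymbol\theta$-admissible* if the index of each arm $n$ satisfies (I1) and (I2) with $\theta=\theta_{nk}$, where $k$ is the reference arm. If the reference arm is undefined or equals $n$, any $k\neq n$ may be used.

By Theorem 1, $\phi^{\rm W}$ is admissible with $\theta_{nk}=1$. Define $\phi^\circ$ by the indices
$$I_n=\min\{\bar M,\ i+x_{\theta^\circ_{nk}}(\tau)\},\qquad \theta^\circ_{nk}=1+v_k/v_n .$$
It is $\boldsymbol\theta^\circ$-admissible by (3) and (4) in Appendix A.

### B. Main Results

Let
$$\gamma(\theta,r)=\frac{2\theta}{1+r}-2\ln\theta-\frac{1-r}2 .$$
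Its minimum over $\theta$ is attained at $\theta=1+r$ and equals $\gamma^*(r)=\frac{3+r}2-2\ln(1+r)>0$. Put
$$\kappa_n=5-\ln(2^{11}\pi v_n^2)-4\sum_{j=N-B}^{N-1}\frac1j,$$
$$\Psi(\boldsymbol\theta)=\frac1M\sum_nv_n\Big[2L^2-5L\ln L+\Big(\kappa_n+\frac1{N-1}\sum_{k\ne n}\gamma\big(\theta_{nk},\tfrac{v_k}{v_n}\big)\Big)L\Big].$$

**Theorem 2.** Uniformly over all policies, $R(\phi)\ge\Psi(\boldsymbol\theta^\circ)-o(L/M)$.

*Proof.* See Appendix D. ∎

**Theorem 3.** Every $\boldsymbol\theta$-admissible policy has $R(\phi)=\Psi(\boldsymbol\theta)+o(L/M)$.

*Proof.* See Appendix E. ∎

**Theorem 4 (Exact gap).** We have $R^*=\Psi(\boldsymbol\theta^\circ)+o(L/M)$ and $R(\phi^\circ)-R^*=o(L/M)$, whereas
$$R(\phi^{\rm W})-R^*\sim\frac{2\ln M}{(N-1)M}\sum_n\sum_{k\ne n}v_n\left[\ln\Big(1+\frac{v_k}{v_n}\Big)-\frac{v_k}{v_n+v_k}\right].$$

*Proof.* Apply Theorem 3 to $\phi^\circ$ and $\phi^{\rm W}$, and use Theorem 2. Finally, $\gamma(1,r)-\gamma^*(r)=2[\ln(1+r)-r/(1+r)]>0$. ∎

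### C. Special Cases and Interpretations

*Identical arms.* The gap is asymptotic to $(2\ln2-1)Nv\ln M/M$ for every budget. Here $\phi^\circ$ needs no reference arm. Its bonus is obtained from Whittle's by replacing $16\pi$ with $64\pi$.

*Source of the gap.* Informally, Whittle's policy activates an arm when the expected loss per period from ignoring it reaches the cost per period of checking it. This is the right rule against a constant subsidy. Against a moving competitor, the threshold is reached more abruptly, and the loss accumulated just before reaching it is smaller by the factor $1+v_k/v_n$. Whittle's policy therefore checks slightly too early.

*Average reward.* The proofs estimate $\sum_{t\le T}\mathbb E\rho_t$ for every $T$. So the same results hold for long-run average loss, with $W$ computed at any $\beta$ satisfying Assumption 1.

## VI. Conclusion

With a fixed number of birth–death arms, Whittle's policy attains the first two terms of the optimal loss and misses the third by an explicit amount. A volatility correction to the threshold recovers that term. The results are asymptotic, and the expansion is in powers of $\ln M$, so they need not be numerically accurate for small $M$. Action-dependent transitions remain open. So does indexability restricted to beliefs reachable after an observation, since Proposition 1 uses a belief outside that set.

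## Appendix A: Preliminary Estimates

A quantity is *negligible* if it is $O(L^{-j})$ for every $j$. Put $\eta=L^{-1/10}$ and $h=\lfloor\sqrt{x_0}\rfloor$.

**Random-walk estimates.** A *free walk* $S$ of variance $v$ starts at $0$, steps $\pm1$ with probability $v/2$ each, and otherwise stays. An arm started at $i$ is the image of $i+S$ under reflection in $-1/2$ and $M-1/2$. Summing the Gaussian bounds for the free walk [14] over preimages gives
$$\frac{c\,e^{-C(i-j)^2/t}}{\sqrt t\wedge M}\,\mathbf 1\{|i-j|\le t\}\le P^t(i,j)\le\frac{C\,e^{-c(i-j)^2/t}}{\sqrt t\wedge M}.\tag{1}$$
Write $\zeta=g/\sqrt{vt}$. The local limit theorem [15, Theorem 2.3.11] gives, uniformly for integers $|g|\le t^{0.65}$ as $t\to\infty$,
$$\Pr(S_t=g)\sim(2\pi vt)^{-1/2}e^{-\zeta^2/2}.\tag{2}$$
The function $m(g,t)=\mathbb E(S_t-g)^+$ is nondecreasing in $t$. Summing (2), with Hoeffding's inequality for the far tail, gives
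$$m(g,t)\sim\sqrt{vt/2\pi}\;\zeta^{-2}e^{-\zeta^2/2}\qquad(\zeta\to\infty,\ g\le t^{0.6}).\tag{3}$$
In particular $m(x_\theta(t),t)\sim\theta x_\theta(t)/t$. For $g\ge0$, reflection gives
$$e_{i,t}(i+g)\le m(g,t)+m(g+2i+1,t)\le2m(g,t).\tag{4}$$
In the range of (3), overshoots larger than $\sqrt t$ contribute $o(m)$. Therefore
$$e_{i,t}(i+g)\ge(1-o(1))m(g,t)\ \text{ if }\bar M-i-g\ge\sqrt t,\qquad e_{i,t}(i+g)\le(1+o(1))m(g,t)\ \text{ if }i\ge\sqrt t.\tag{5}$$

**The waiting time at gap $x$.** Define $z=z(x)>0$ and $w=w(x)$ by
$$x^2e^{-z^2/2}=\sqrt{2\pi}\,vz^5,\qquad w=x^2/(vz^2).$$
As $x\to\infty$, we have $m(x,w)\sim x/w$ and
$$z^2=4\ln x-5\ln\ln x-\ln(2^{11}\pi v^2)+o(1).\tag{6}$$
Also $x_\theta(t)\sim x$ exactly when $t\sim w$. Put $\mu(g,t)=(w/x)m(g,t)$. For $g\sim x$ and $t\asymp w$, (3) gives
$$\mu(g,t)\sim(t/w)^{3/2}e^{(z^2-\zeta^2)/2}\sim\theta\,(t/w)^{1/2}\exp\frac{x_\theta(t)^2-g^2}{2vt}.\tag{7}$$
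Suppose $x_0\le x\le M$ and $|g-x|\le C\xi^2\sqrt w$. Then $L^{1/6}\le z\le C\sqrt L$ and $|g-x|/x=o(\eta)$. By (7) and monotonicity in $t$,
$$\mu(g,t)\le e^{-c\eta z^2}\ \text{ for }t\le(1-\eta)w,\qquad\mu(g,t)\ge e^{c\eta z^2}\ \text{ for }t\ge(1+\eta)w.\tag{8}$$
The first bound is negligible.

**The other arms.** Fix arm $n$. Among the other arms, call the $B$ highest *upper* and the rest *lower*. The lowest upper arm is *marginal*. Let $\Theta(t)$ be its state and put $D(t)=D_n(t)=\Theta(t)-X_n(t)$.

Pair each active arm $n$ outside a set of $B$ highest arms with a passive arm $k$ inside it. Then $\rho_t$ is the sum of the differences $X_k-X_n$, and both $D_n$ and $-D_k$ lie in $[0,X_k-X_n]$. Hence
$$\rho_t\ge\sum_na_nD_n^+,\qquad\rho_t\ge\sum_n(1-a_n)D_n^-.\tag{9}$$

Let $\operatorname{sep}(t)$ be the least of the following: $X_n(t)$, the distances from $\Theta(t)$ to the endpoints, and the distances from the marginal arm to the remaining arms other than $n$. The states are independent and uniform, so for $y\ge1$,
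$$\Pr(D=x)\le1/M,\qquad\Pr(D=x,\ \operatorname{sep}<y)\le Cy/M^2.\tag{10}$$
Call $t$ *$s$-clear* if $\operatorname{sep}(t)\ge\xi^4\sqrt s+\sqrt M$.

Extend the arms stationarily to negative times. Call $t$ *calm* if $|X_k(u)-X_k(t)|\le\xi\sqrt{|u-t|}$ for all $k$ and $u$. Given all states at time $t$, this fails with probability at most $CLe^{-c\xi^2}$, which is negligible. To see this, use reversibility and the maximal Hoeffding inequality on dyadic lags up to $M^2$. Longer lags impose no condition.

Let $\mathcal G_t$ be generated by the paths of the other arms, the policy's randomization, and the observations of arm $n$ before $t$. It determines the actions at time $t$. Given $\mathcal G_t$, the state $X_n(t)$ has law $P^\tau(i,\cdot)$.

**The loss rate.** For $\gamma>0$ put $f_\gamma(x)=v(z(x)^2+\gamma)/x$ for $x\ge1$, and $f_\gamma(x)=0$ otherwise. Given constants $\gamma_{nk}>0$, let $f(t)=f_{\gamma_{nk}}(D(t))$, where $k$ is the marginal arm.

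Given the other arms, $f(t)$ has mean $M^{-1}\sum_{x=1}^{\Theta}f_{\gamma_{nk}}(x)$. Apart from ties, the marginal arm is uniform on the other arms. Moreover $\Theta/M$ converges to a $\mathrm{Beta}(N-B,B)$ variable, whose logarithm has mean $-\sum_{j=N-B}^{N-1}1/j$. The logarithmic moments on $\{\Theta\ge1\}$ converge because $\Pr(\Theta=j)\le N/M$. Summing (6) now gives
$$\mathbb Ef(t)=\frac{v_n}M\Big[2L^2-5L\ln L+\Big(\kappa_n+\frac1{N-1}\sum_{k\ne n}\gamma_{nk}\Big)L+o(L)\Big].\tag{11}$$

Finally, $R=(1-\beta)^2\sum_T\beta^{T-1}\sum_{t\le T}\mathbb E\rho_t$. By Assumption 1, it suffices to estimate the partial sums up to $o(TL/M)+O(M^3)$. We may therefore ignore $O(M^2)$ times at either end, and we assume $t>4M^2$ in Appendices D and E.

## Appendix B: Proof of Theorem 1

**Step 1: Upper bounds on $\psi$.** Let $\lambda\le\bar M-1$, and let $y$ be a state with $x=\lambda-y\ge1$. Put $k_0=\lceil x^2/(10\ln(x+2))\rceil$. Hoeffding's inequality gives $G_{k_0}d^+(y)\le1$, so $G_{k_0}\psi(y)\le2x$ by Lemma 1. For $k\le M^2$, summing (1) gives
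$$c\sqrt k\,e^{-C(y-j)^2/k}\,\mathbf 1\{|y-j|\le k/2\}\le G_k(y,j)\le C\sqrt k\,e^{-c(y-j)^2/k}.\tag{12}$$
Since $\psi\ge0$, it follows that
$$\sum_{|j-y|\le\sqrt{k_0}/2}\psi(j)\le C\sqrt{\ln(x+2)},\qquad\sum_{j\ge\lambda-\ell}\psi(j)\le C\ln^2(\ell+2)\quad(\ell\ge0).\tag{13}$$
The second bound comes from covering each dyadic range of $x$ by $O(\sqrt{\ln(x+2)})$ such windows, and using $\psi\le d^-$ for $x<1$.

For $k\le ck_0$ with $c$ small, (12) gives $G_k(y,\cdot)\le G_{k_0}(y,\cdot)/4$, because $G_k(y,j)=0$ when $|y-j|\ge k$. Then $G_k\psi(y)<x$, so Lemma 1(b) yields
$$\sigma(y)\ge cx^2/\ln(x+2).\tag{14}$$
At $\lambda=\bar M$ passivity is optimal, so $W\le\bar M$. At $\lambda=W-1$ we have $\sigma(i)\le\tau$, and (14) gives $W\le i+Cb(\tau)$. By Lemma 1(a), $W$ is at least the mean state, so $W\ge i-C\sqrt\tau$.

**Step 2: Passive beliefs.** Suppose $\lambda\le\bar M-M^{1/5}$, passivity is optimal at $(i,\tau)$, and $\tau$ exceeds a large constant. Put $x=\lambda-i$. By Lemma 1(a), some $t\ge\tau$ satisfies
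$$e_{i,t}(\lambda)\le P^t\psi(i).\tag{15}$$
We claim that
$$x\ge cb(t),\qquad e_{i,\tau}(\lambda)\le C\sqrt{(\ln x)/\tau}.\tag{16}$$

Put $q=\sqrt t\wedge M$ and suppose that $x\le\alpha\sqrt{t\ln q}$. At least $cq^{1/5}$ states exceed $\lambda$ by $q^{1/5}/2$ or more and lie within $x^++q^{1/5}$ of $i$. By (1), the left side of (15) is at least $cq^{2/5-C\alpha^2}/q$. By (1) and (13), the right side is at most $C(\ln^2q)/q$. For a small fixed $\alpha$ this is a contradiction. Hence $x>\alpha\sqrt{t\ln q}$, which forces $t\le M^2$ and $x\ge cb(t)$.

By (13), every interval of length $\sqrt t$ within $x/2$ of $i$ now has $\psi$-mass at most $C\sqrt{\ln x}$. More distant states contribute $O(t^{-1/2})$ to $P^t\psi(i)$. Thus $\sqrt t\,e_{i,t}(\lambda)\le C\sqrt{\ln x}$.

By (2), $\sqrt\tau\Pr(S_\tau=g)\le C\sqrt t\Pr(S_t=g)$ for $|g|\le\tau^{0.6}$. Bounding larger displacements by Hoeffding's inequality gives $\sqrt\tau\,e_{i,\tau}(\lambda)\le C\sqrt t\,e_{i,t}(\lambda)+C$. This proves (16).

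By continuity, passivity is optimal at $\lambda=W$. So (16) and Step 1 prove (I1), the case of bounded $\tau$ being immediate.

**Step 3: Local averages of $\psi$.** Let $\tau\ge x_0$, $i\ge u$, $\lambda\le\bar M-u$ and $x=\lambda-i\asymp b(\tau)$. Then $w=w(x)\asymp\tau$. We show that
$$P^t\psi(i)\sim x/w\qquad\text{for }t\asymp w.\tag{17}$$

Take $y=i+O(\sqrt w)$ and $\sigma=\sigma(y)$. By (14), and by (16) at ages below $\sigma$, we have $\sigma\asymp w$ and $e_{y,\sigma-1}(\lambda)\le Cx/w$. By (5) and (7), $\sigma\le(1+o(1))w$.

Lemma 1(b) gives $G_\sigma\psi(y)\ge\lambda-y$. By (12) and (13), for each fixed $\alpha>0$ the $\psi$-mass within $\alpha b(\sigma)$ of $y$ is therefore at least $c$. So $P^\sigma\psi(y)\ge w^{-1/2-o(1)}$ by (1). Activation is optimal at age $\sigma$, so $e_{y,\sigma}(\lambda)\ge P^\sigma\psi(y)$. Now (4) and (7) give $\sigma\ge(1-o(1))w$. Thus $\sigma\sim w$.

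For fixed small $\varepsilon>0$, we have $e_{y,t}(\lambda)=o(x/w)$ when $t\le(1-\varepsilon)w$, and $e_{y,t}(\lambda)\le Cx/w$ for the remaining $t<\sigma$. Hence $G_\sigma d^+(y)=o(x)$, and Lemma 1(b) gives
$$G_\sigma\psi(y)\sim x.\tag{18}$$

Place mass $w\psi(j)/(x\sqrt{vw})$ at the point $(j-i)/\sqrt{vw}$. By (13), these measures have uniformly bounded mass on unit intervals within distance $cz$ of the origin. The mass farther out contributes $o(1)$ against the kernels in (1) and (12). Both endpoints recede to infinity on this scale.

Let $\nu$ be any subsequential vague limit. Let $\varphi_s$ be the centered Gaussian density of variance $s$, and put $\Gamma=\int_0^1\varphi_s\,ds$. By (2) and (18), $\Gamma*\nu=1$.

We finish with a Liouville argument of Choquet–Deny type. For $s>0$, the function $F=\varphi_s*\nu$ is bounded and smooth, and $\Gamma*F=1$. Since $\Gamma''/2=\varphi_1-\delta_0$, we get $F=\varphi_1*F$. Iterating gives $F=\varphi_k*F$, so $|F'|\le\|F\|_\infty/\sqrt k$ for all $k$. Hence $F=1$. Every limit $\nu$ is therefore Lebesgue measure, and (17) follows from (2).

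**Step 4: Proof of (I2).** Take $\lambda=\min\{W,\bar M-u\}$ and $x=\lambda-i\le Cb(\tau)$. If $x<cb(\tau)$ with $c$ small, then $\lambda\ne W$ by (16), and both minima in (I2) equal $\bar M-u$.

Otherwise Step 3 applies. Since $\Delta_\lambda\ge0$, we have $e_{i,\tau}(\lambda)\ge P^\tau\psi(i)$. So $\mu(x,\tau)\ge1-o(1)$ by (5) and (17). If $\lambda=W$, then (15) holds for some $t\in[\tau,Cw]$, and monotonicity of $m$ also gives $\mu(x,\tau)\le1+o(1)$. By (7),
$$x\le x_1(\tau)+o\big(\sqrt{\tau/\ln\tau}\big),$$
with equality up to this error when $\lambda=W$. ∎

## Appendix C: One Interval Between Activations

Let $x\in[x_0,M]$ be an integer. Let $S$ be a free walk of variance $rv$ with respect to a filtration $(\mathcal H_t)$. Let $S'$ be a free walk of variance $v$, independent of $\mathcal H_\infty$. Let $\tau\le(1+2\eta)w$ be an $(\mathcal H_t)$-stopping time such that $|S_t|\le2\xi^2\sqrt w$ for $t\le\tau$. Put
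$$\mu_t=\mu(x+S_t,t),\qquad a=\frac2{1+r},\qquad A_\gamma=\mathbb E\sum_{t<\tau}f_\gamma(x+S_t-S'_t).$$

**Lemma 2.** (i) If $0<\gamma<\gamma^*(r)$, there is $\varepsilon>0$ such that, for large $M$,
$$A_\gamma\le x-\frac{\varepsilon x}{z^2}+(1-\varepsilon)\frac xw\,\mathbb E\sum_{t<\tau}\min\{\mu_t,2+2r\}.\tag{19}$$
This also holds conditionally on $\mathcal H_h$ on the event $\{\tau>h\}$.

(ii) Suppose that $\mu_t\le\theta+o(1)$ for all $t\le\tau$, and that $\mu_\tau=\theta+o(1)$ outside an event of negligible probability. Then
$$A_\gamma=x+\frac x{z^2}\big(\gamma-\gamma(\theta,r)+a\theta+o(1)\big),\qquad\frac xw\,\mathbb E\sum_{t<\tau}\mu_t=\frac x{z^2}\big(a\theta+o(1)\big).$$

(iii) Paths with $\max_{t\le2w}|S'_t|>\xi^2\sqrt w$ contribute a negligible multiple of $x$ to $A_\gamma$.

*Proof.* The event in (iii) has negligible probability. The summand is at most $Cx/w$ unless $|S'_t|>x/3$. By the Gaussian upper bound, that case contributes $O(x^{-1-c})$ for each $t$. This proves (iii).

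For $|y|\le3\xi^2\sqrt w$, (6) gives
$$f_\gamma(x+y)=\frac xw\Big[1+\frac\gamma{z^2}-\frac yx+\frac{y^2}{x^2}+o(z^{-2})\Big].$$
Put $s=S_\tau/x=O(\xi^2/z)$. Optional stopping gives
$$\mathbb Es=0,\qquad\mathbb Es^2=\frac{r\,\mathbb E\tau}{wz^2},\qquad\mathbb E\sum_{t<\tau}S_t=\mathbb E[\tau S_\tau].\tag{20}$$
Averaging over $S'$, we obtain
$$\frac wxA_\gamma=\mathbb E[\tau(1-s)]+\frac{\gamma\,\mathbb E\tau}{z^2}+\frac1{x^2}\mathbb E\sum_{t<\tau}(S_t^2+vt)+o(w/z^2).\tag{21}$$
The second and third terms sum to at most $(\gamma+\frac{1+r}2+o(1))w/z^2$. Equality holds if $\tau\sim w$ outside an event of negligible probability.

With $\zeta=(x+S_\tau)/\sqrt{v\tau}$, we have $\tau/w=(1+s)^2z^2/\zeta^2$. For $\tau\ge(1-\eta)w$, (7) therefore gives
$$\frac\tau w=(1+s)^2+\frac{(2+o(1))\ln\mu_\tau+o(1)}{z^2}.\tag{22}$$

The second difference of $m(\cdot,t)$ at an integer $g$ is $\Pr(S'_t=g)$. So, at $g=x+S_t$, the process $m(x+S_t,t)$ has drift
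$$\tfrac v2\Pr(S'_t=g)+\tfrac{rv}2\Pr(S'_{t+1}=g).$$
By (2) and (3), for $\lfloor(1-\eta)w\rfloor\le t<\tau$,
$$\mathbb E[\mu_{t+1}-\mu_t\mid\mathcal H_t]=(1+o(1))\frac{z^2}{aw}\mu_t.\tag{23}$$
Up to time $\lfloor(1-\eta)w\rfloor$, $\mu_t$ is negligible by (8).

For (ii), summing (23) gives the second formula. Next, $(1-s)(1+s)^2=1+s-s^2+o(z^{-2})$. So (20) and (22) give
$$\mathbb E[\tau(1-s)]=w+\frac w{z^2}(2\ln\theta-r+o(1)).$$
Substituting in (21) gives the first formula.

For (i), put $K=2+2r$. Let $H(\mu)=\mu$ for $\mu\le K$, and $H(\mu)=K+K\ln(\mu/K)$ otherwise. This function is concave, and $\mu H'(\mu)=\min\{\mu,K\}$. By (23),
$$a\,\mathbb EH(\mu_\tau)\le(1+o(1))\frac{z^2}w\,\mathbb E\sum_{t<\tau}\min\{\mu_t,K\}+o(1).\tag{24}$$
For small fixed $\varepsilon$, minimizing over $\mu>0$ gives
$$(1-2\varepsilon)aH(\mu)-(2+o(1))\ln\mu\ge2-2\ln(1+r)-O(\varepsilon).$$
The bound is uniform for large $\mu$ because $aK=4>2$. Hence (22) implies
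$$\frac\tau w\le(1+s)^2+\frac{(1-2\varepsilon)aH(\mu_\tau)-2+2\ln(1+r)+O(\varepsilon)}{z^2}.$$
This also holds when $\tau<(1-\eta)w$, since $|s|+z^{-2}=o(\eta)$. Multiply by $1-s$ and take expectations. Using (20) and $\mathbb E\tau=\mathbb E[\tau(1-s)]+o(w)$, we get
$$\mathbb E[\tau(1-s)]\le w+\frac w{z^2}\Big[(1-\tfrac32\varepsilon)a\,\mathbb EH(\mu_\tau)-2+2\ln(1+r)-r+O(\varepsilon)\Big].$$
Together with (21) and (24), this proves (19) for small $\varepsilon$.

Conditioning on $\mathcal H_h$ changes the three identities in (20) by $O(h/x)$, $O(h^2/x^2)$ and $O(h^2)$. These errors are absorbed above, and $\mu_h=0$. So the conditional version follows in the same way. ∎

**Application to an arm.** Call an activation of arm $n$ at time $t_0$ *clean* if
$$x=D(t_0)\ge x_0\quad\text{and}\quad\operatorname{sep}(t_0)\ge\xi^3\sqrt{w(x)}+\sqrt M/2 .$$
Let $\bar\tau$ be the least of three lags after $t_0$:

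- the lag of the next activation of $n$;
- $\lfloor(1+2\eta)w\rfloor$;
- the first lag at which another arm has moved more than $\xi^2\sqrt w$ from its state at $t_0$.

The last event is an *exit*, and it has negligible probability. We call $[t_0,t_0+\bar\tau)$ the *cycle* of $t_0$. Cycles of the same arm are disjoint.

During the cycle the marginal arm $k$ does not change, and its increments form a free walk $S$ with $r=v_k/v_n$. Let $S'$ be the free walk driving arm $n$ from $t_0$. Let $\mathcal H_t$ contain everything up to $t_0$, the policy's randomization, and the other arms' driving walks up to $t_0+t$. Arm $n$ is not observed again during the cycle, so Lemma 2 applies to $\bar\tau$, conditionally on the past at $t_0$.

## Appendix D: Proof of Theorem 2

The two bounds in (9) cannot simply be added, so we use them at different times. Call $t$ *marked* if some arm is active at $t$ and passive at $t+1,\dots,t+h$. An interval of length $\ell$ contains at most $N(\ell/h+1)$ marked times. Put $J_n(t)=a_nD_n^+$ at marked times and $J_n(t)=(1-a_n)D_n^-$ otherwise. Then $\rho_t\ge\sum_nJ_n(t)$.

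Fix $n$ and constants $0<\gamma_{nk}<\gamma^*(v_k/v_n)$. We bound $\sum_t\mathbb Ef(t)$ by dividing times into three classes.

**Exceptional times.** These are the times at which $D(t)<2x_0$, or which are not calm, or which are not $w(D(t))$-clear. By (10), they contribute to $\mathbb Ef(t)$ at most
$$C(L^{2/3}+\xi^4\sqrt L)/M=o(L/M).$$

**Old times.** These are the non-exceptional times at which arm $n$ is passive with age $\tau>(1+\eta)w(D(t))$. Put $q=\sqrt\tau\wedge M$. By (1), $\mathbb E[f(t)\mid\mathcal G_t]\le CL^2/q$.

Suppose $t$ is old with positive conditional probability, and let $i$ be the last observation. Then some $x\ge2x_0$ satisfies
$$|\Theta-i-x|\le\xi\sqrt\tau,\qquad\tau>(1+\eta)w(x),\qquad\bar M-\Theta\ge\xi^4\sqrt{w(x)} .$$
Let $K$ be a large constant. If $\tau\le Kw$, then (5) and (8) give $e_{i,\tau}(\Theta)\ge e^{c\eta z^2}/q$. If $\tau>Kw$, apply (1) to the states in $[\Theta+\sqrt w/2,\ \Theta+\sqrt w]$. This gives
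$$e_{i,\tau}(\Theta)\ge cw\,e^{-Cz^2/K-C\xi^2}/q\ge x_0/q .$$
In both cases, $CL^2/q$ is a negligible multiple of $e_{i,\tau}(\Theta)=\mathbb E[D^-\mid\mathcal G_t]$. By (9), old times contribute a negligible multiple of $\mathbb E\rho_t$.

**Young times.** These are the remaining times. Let $t_0\le t$ be the latest activation of $n$. Calmness gives $D(t_0)=D(t)(1+O(\xi/z))$. Together with clearness, it implies that $t_0$ is clean, that $t$ lies in its cycle, and that $D(t)=x+S_{t-t_0}-S'_{t-t_0}$. So the young times of a cycle contribute at most
$$\sum_{t<\bar\tau}f_\gamma(x+S_t-S'_t).$$

If $\bar\tau\le h$, this is at most $Chx/w$, a negligible multiple of $x\le\rho_{t_0}$.

If $\bar\tau>h$, then $t_0$ is marked and $J_n(t_0)=x$. For lags $0<t<\bar\tau-h$, the marks are determined by actions taken before arm $n$ is observed again. They are therefore $\mathcal H_\infty$-measurable. At each such unmarked lag with $t\ge(1-\eta)w$, (5) gives
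$$\mathbb E[J_n(t_0+t)\mid\mathcal H_\infty]\ge(1-o(1))\frac xw\mu_t .$$
Earlier lags have negligible $\mu_t$. The marked lags and the last $h$ lags number $O(h+w/h)$. Omitting all of these changes the right side of (19) by a negligible multiple of $x$. By the conditional form of (19), the expected young contribution is thus at most the expected sum of $J_n$ over the cycle.

**Conclusion.** Summing over cycles and arms, for a negligible $\epsilon_M$,
$$(1+\epsilon_M)\sum_{t\le T}\mathbb E\rho_t\ge T\sum_n\mathbb Ef(t)-o(TL/M)-O(M^3).$$
Apply (11) and let $\gamma_{nk}\uparrow\gamma^*(v_k/v_n)$. ∎

## Appendix E: Proof of Theorem 3

Fix arm $n$. Call a time *ordinary* if exactly the upper arms are active. Call a clean activation *regular* if all upper arms then have age at most $N$. By (I1), an arm of bounded age has an index within $C$ of its true state.

**Lemma 3.** The cycle of a regular activation, with marginal arm $k$, satisfies the hypotheses of Lemma 2(ii) with $\theta=\theta_{nk}$. Also $\bar\tau>h$, and any $h$ consecutive times of the cycle after $t_0$ include at most $N-2$ that are not ordinary.

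*Proof.* As long as the upper arms have age at most $2N$, their indices are at least $\Theta-C$. A lower arm lies at least $\sqrt M/2$ below $\Theta$. Once activated, its index stays below every upper index for $h$ steps, by (I1), so it is not activated again in that time. There are at most $N-2$ lower arms. By induction, the upper ages stay at most $2N$ and the count of non-ordinary times holds.

At lags below $2x_0$, (I1) keeps $I_n$ below $\Theta-C$. No exit is possible within $h$ steps, so $\bar\tau>h$. At lags of at least $x_0$, every recently activated lower arm had age above $2N$ when activated. So the reference arm is $k$.

At an ordinary time, $I_n\le\Theta+C$, and such times occur at least once every $N$ steps. At the next activation of $n$, some upper arm is passive, so $I_n\ge\Theta-C$. By (I2),
$$x_\theta(t)\le x+S_t+o(\sqrt w/z)\qquad(t\le\bar\tau),$$
with equality up to this error at the next activation. By (7) and (8), $\mu_t\le\theta+o(1)$ and the cap $\lfloor(1+2\eta)w\rfloor$ is not reached. Unless there is an exit, $\mu_{\bar\tau}=\theta+o(1)$. ∎

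**Lemma 4.** Let $x_0\le s\le M^2$, and let $t$ be calm and $s$-clear. Consider $N$ consecutive times within $3s$ of $t$. If $n$ is passive throughout, or $D\ge\xi^2\sqrt s$ throughout, then one of these times is ordinary.

*Proof.* The upper arms do not change in this window. By calmness, an arm of age $\tau$ exceeds its last observation by at most $C\xi\sqrt s+\xi\sqrt\tau$. Also
$$\sup_\tau\big(\xi\sqrt\tau-cb(\tau)\big)\le e^{C\xi^2}\le\sqrt s .$$
By (I1) and clearness, every upper index is therefore at least $\Theta-C\xi\sqrt s$. A lower arm activated in the block has a smaller index for the rest of the block, so it is activated at most once. The same holds for $n$. This accounts for at most $N-1$ times. ∎

**Lower bound.** Repeat Appendix D with $0<\gamma_{nk}<\gamma(\theta_{nk},v_k/v_n)$. For a young time $t$, apply Lemma 4 with $s=w(D(t))$ to the $N$ times before $t_0$. It shows that $t_0$ is regular. By Lemmas 3 and 2(ii), (19) holds for its cycle with the bounded quantity $\mu_t$ in place of its truncation. The rest is unchanged and gives $R\ge\Psi(\boldsymbol\theta)-o(L/M)$.

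**Upper bound: charges.** Put $U_n=(I_n-X_n)^+$ and $O_n=(X_n-I_n)^+$. In the pairing of Appendix A, an active $n$ and a passive $k$ satisfy $I_n\ge I_k$, so
$$X_k-X_n\le U_n+O_k .$$
Charge this difference to $n$ if $U_n\ge O_k$, and to $k$ otherwise. An *activation charge* is at most $2U_n$ and requires $|D_n|\le2U_n$. A *passive charge* is at most $2O_k$ and requires $|D_k|\le2O_k$.

Call a charge to arm $n$ *covered* in two cases:

- it is a passive charge inside the cycle of a regular activation;
- it is the charge of a regular activation at which the other active arms are the $B-1$ highest upper arms.

**Covered charges.** In a regular cycle, the covered activation charge is at most $x$. At ordinary times the passive charge is at most $D^-$. By (4), (5) and (8), these passive charges have expected sum at most
$$(1+o(1))\frac xw\,\mathbb E\sum_{t<\bar\tau}\mu_t+o(x/z^2).$$
At a non-ordinary lag $t$, the conditional expected charge is at most $Cb(t)/t$ by (I1). By Lemma 3, these add $O(1+x/h)=o(x/z^2)$.

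Take $\gamma_{nk}>\gamma(\theta_{nk},v_k/v_n)$. By Lemma 2(ii) and (iii), the expected covered charge of a cycle is at most the expected sum of $f(t)$ over it. Cycles are disjoint and $f\ge0$. So covered charges up to time $T$ have expected sum at most $T\,\mathbb Ef(t)+O(M^3)$.

**Uncovered charges.** Spread each activation charge evenly over the interval $(t_0,t_1]$, where $t_1$ is the activation and $t_0$ the preceding observation. Intervals of length at least $M^2$ give at most $1/M$ per time.

A passive charge with $I_n\ge\bar M-M^{1/5}$ is at most $2M^{1/5}$. It requires both $X_n$ and $\Theta$ to be within $3M^{1/5}$ of $\bar M$. Such charges contribute $O(M^{-7/5})$ per time. For all other passive charges, (I1) gives $b(\tau)\le CM$.

Group the remaining charges by dyadic $s<M^2$, according to whether the interval length or the age lies in $[s,2s)$. Put $\bar b=\min\{b(s),M\}$. Let $F$ be the largest displacement of any arm from its state at time $t$ within $2s$ steps of $t$.

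Given the states at $t$, we have $\Pr(F\ge y)\le Ce^{-cy^2/s}$. With (10), this gives, for a large constant $K$,
$$\mathbb E\big[F;\ F>Kb(s),\ |D(t)|\le CF\big]\le\frac C{sM}.$$
So outcomes with $F>Kb(s)$ contribute $O(1/M)$ over all scales.

If $F\le Kb(s)$, a share of an activation charge is at most $C\bar b/s$ and requires $|D(t)|\le C\bar b$.

For a passive charge, $F\le Kb(s)$ implies $|\Theta(t)-i|\le Cb(s)$, where $i$ is the last observation. This event is $\mathcal G_t$-measurable, as are the age and membership in a regular cycle. Given $\mathcal G_t$, the expected charge is at most $C\bar b/s$ by (I1). Also $|X_n(t)-i|\le Cb(s)$ with conditional probability at least $1/2$.

Both kinds of charge therefore contribute at most
$$\frac{C\bar b}s\,\Pr\big(|D(t)|\le C\bar b,\ E_s(t)\big).\tag{25}$$
Here $E_s(t)$ is the event that one of the following holds:

(a) arm $n$ is passive at $t$, has age in $[s,2s)$, and $t$ is outside every regular cycle;

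(b) the interval $(t_0,t_1]$ containing $t$ has length in $[s,2s)$, and the activation at $t_1$ fails the covering condition.

We claim that neither occurs if $s\ge x_0^3$, the time $t$ is calm and $s$-clear, and $|D(t)|\le C\bar b$.

In case (a), Lemma 4 shows that the upper arms have bounded ages near $t$ and that an ordinary time lies within $N$ steps before $t$. At that time $I_n\le\Theta+C$. By (I2) and calmness, the last activation $t_0$ has $D(t_0)\ge cb(s)$. Hence $D(t_0)\asymp b(s)$ and $w(D(t_0))\asymp s$, so $t_0$ is clean. Lemma 4, applied just before $t_0$, shows that it is regular. Calmness excludes an exit by time $t$, and the cap is not reached by the proof of Lemma 3. So $t$ lies in the cycle of $t_0$, a contradiction.

In case (b), the same argument just before $t_1$ shows that the upper ages at $t_1$ are at most $N$ and that $I_n(t_1)\le\Theta(t_1)+O(\sqrt s)$. By clearness, the $B-1$ highest upper arms have larger indices, so they are active. The marginal arm is then passive, which gives $I_n(t_1)\ge\Theta(t_1)-C$. By (I2) and calmness, $D(t_1)\asymp b(s)$. So $t_1$ is regular and satisfies the covering condition, again a contradiction.

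By the claim and (10), the sum of (25) over dyadic $s$ is at most
$$\sum_{s<x_0^3}\frac{C\ln(es)}M+o(1/M)+\sum_s\frac{C\bar b^2(\xi^4\sqrt s+\sqrt M)}{sM^2}\le\frac{C(L^{2/3}+\xi^4\sqrt L)}M .$$
Here we used $\bar b^2/\sqrt s\le\min\{CL\sqrt s,\ M^2/\sqrt s\}$. The uncovered charges are thus $o(L/M)$ per time.

Summing over $n$, applying (11), and letting $\gamma_{nk}\downarrow\gamma(\theta_{nk},v_k/v_n)$ gives $R\le\Psi(\boldsymbol\theta)+o(L/M)$. ∎

## Appendix F: Proof of Proposition 1

Consider the walk on $\{0,1,\dots\}$ started at $0$. Put $u_t=\Pr(X_t=0)$ and $s_t=\mathbb E(X_t-1)^+$. Since $\mathbb EX_k=p\sum_{t<k}u_t$,
$$1+\sum_{t<k}s_t\ge1+s_{k-1}=\mathbb EX_{k-1}+u_{k-1}>p\sum_{t<k}u_t .$$
The ratio of the two outer expressions tends to infinity, because $s_t\to\infty$. So some $p'>p$ satisfies $1+\sum_{t<k}(s_t-p'u_t)\ge0$ for every $k$. By summation by parts, the same holds with weights $\beta^t$ for every $k\le\infty$.

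Fix $\alpha\in(p,p')$. Let $\omega$ put mass $\alpha/M$ on $\bar M$ and the rest on $0$.

**Subsidy $1$.** By Lemma 1, $\psi$ vanishes away from $0$, and
$$G_{\sigma(0)}(0,0)\,\psi(0)=1+G_{\sigma(0)}d^+(0).$$
For fixed $\beta$, the discounted sums converge to their half-line versions as $M\to\infty$, uniformly in $k$. Hence $\psi(0)\ge p'-o(1)$, and
$$\Delta_1(\omega)\le\omega(d^+-\psi)\le\alpha-p'+o(1)<0 .$$

**Subsidy $\lambda=(1-\beta)^{-2/3}$.** Put $g_k=\sum_{t<k}\beta^t\ge1$. By Hoeffding's inequality,
$$G_\infty d^+(0)\le\epsilon_\beta:=\sum_{t\ge1}2t\beta^te^{-\lambda^2/2t},$$
and $\epsilon_\beta\to0$ as $\beta\to1$. Comparison with full observation gives $d\le Q\le d+\beta PG_\infty d^+$. Since $\beta^k\,\mathbb E[X_k\mid X_0=0]\le pg_k$,
$$(Q-(\beta P)^kQ)(0)\ge-g_k\big[p+(1-\beta)\lambda+\epsilon_\beta\big].$$
For fixed $\beta$, the always-active policy and the same upper bound give $Q(j)=j/(1-\beta)+O_\beta(1)$, uniformly in $j$ and $M$. Therefore $(Q-(\beta P)^kQ)(\bar M)=Mg_k+O_\beta(1)$, uniformly in $k$. Combining the two estimates,
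$$\omega(Q-(\beta P)^kQ)\ge g_k\big[\alpha-p-(1-\beta)^{1/3}-\epsilon_\beta\big]-O_\beta(1/M).$$
The bracket is positive for $\beta$ close to one. By Lemma 1(a), $\Delta_\lambda(\omega)>0$ for all large $M$. ∎
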